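\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\D}{\mathsf{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{A Note on Muon and the Optimal Convergence Rate\\ in Every Unitarily Invariant Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon has been analyzed with the gradient measured in the Frobenius norm and in the nuclear norm. This note determines how small the whole singular spectrum of the gradient can be made. Take an objective with gap $R$ that is $L$-smooth in the spectral norm, and $T\ge RL/\sigma^2$ calls to the standard oracle, which returns the function value and a gradient estimate of variance $\sigma^2$. In every unitarily invariant norm, the minimax rate is, up to absolute constants, the largest norm of a spectrum with $\sum_i s_i\le\sqrt{RL}$ and $\sum_i i^2s_i^4\le RL\sigma^2/T$. One clipped version of Muon attains all these rates at once. For Schatten norms no function values are needed, and at the critical exponent $4/3$ the width $n$ costs a factor of order exactly $\log^2 n$ in sample complexity.
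\end{abstract}

\section{Introduction}
The Muon optimizer \citep{jordan} moves a weight matrix along the polar factor of an averaged gradient. For the problem
\begin{equation}
\min_{X\in\RR^{m\times n}} f(X),\qquad m\ge n,
\end{equation}
with stochastic gradients $G_t$, it reads
\begin{equation}\label{eq:muon}
\begin{aligned}
&B_t\leftarrow\beta B_{t-1}+(1-\beta)G_t,\\
&X_{t+1}\leftarrow X_t-\eta\,U_tV_t^\top,\quad\text{where }B_t=U_t\Sigma_tV_t^\top\text{ is an SVD}.
\end{aligned}
\end{equation}
\citet{lihong} study \eqref{eq:muon} and the variant of \citet{bernstein} whose step is scaled by the nuclear norm of $B_t$. For the first they state a bound on the Frobenius norm of the gradient whose leading term is free of $n$.\footnote{Their proof uses $\|\Sigma_t^{-1}\|_2\le1/\|\Sigma_t\|_2$, which holds only when the nonzero singular values coincide. Nothing below relies on it.} For the second they bound the nuclear norm, with a variance term proportional to $n$, and they remark that for an arbitrary norm a constant variance term remains.

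The two criteria are summaries of one object, the singular values $s_1\ge\dots\ge s_n$ of the gradient. We ask about that object: \emph{which gradient spectra can be guaranteed after $T$ samples?}

Let $f$ have initial gap $R$ and be $L$-smooth in the spectral norm, and let the noise have variance $\sigma^2$. The answer is the set
\begin{equation}\label{eq:S}
\mathcal S=\Big\{s_1\ge\dots\ge s_n\ge0:\ \ \sum_i s_i\le\sqrt{RL},\quad\sum_i i^2s_i^4\le\frac{RL\sigma^2}{T}\Big\}.
\end{equation}
To be precise, let $N$ be a norm on $\RR^n$ that is invariant under permutations and sign changes, with $N(1,0,\dots,0)=1$. Applying such norms to singular values gives all normalized unitarily invariant norms. Let $\mathcal E_N$ be the best bound on $N(\nabla f)$ that can be guaranteed with probability $2/3$ after $T$ oracle calls, for all $m\ge n$. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that for $T\ge RL/\sigma^2$,
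\begin{equation}\label{eq:main}
c\,\max_{s\in\mathcal S}N(s)\ \le\ \mathcal E_N\ \le\ C\,\max_{s\in\mathcal S}N(s),
\end{equation}
with absolute constants $c,C>0$. The algorithm does not depend on $N$.

For the Schatten-$q$ norm, assume also $T\ge\sigma^2/(RL)$ and put $n_T=\min\{n,\lfloor RLT/\sigma^2\rfloor\}$. Up to constants depending on $q$, the rate is
\begin{equation}\label{eq:schatten}
\Big(\frac{RL\sigma^2}{T}\Big)^{1/4}\times
\begin{cases}
1,& q>4/3,\\
\sqrt{\log(2n_T)},& q=4/3,\\
n_T^{1/q-3/4},& 1\le q<4/3.
\end{cases}
\end{equation}
Theorem~\ref{thm:schatten} attains these rates with stochastic gradients alone.

The cases $q=2$ and $q=1$ are known. SGD reaches Frobenius norm $\varepsilon$ with $\mathcal O(RL\sigma^2\varepsilon^{-4})$ samples \citep{ghadimi}, which is optimal \citep{arjevani}. For the nuclear norm Muon needs $n$ times as many, and \citet{hubler} and \citet{zhanglin} prove matching lower bounds. For $1<q<2$, steepest descent in the dual Schatten norm gives a factor $n^{2/q-1}$ (\citealp{pethick25}; see \citealp[Eq.~(3)]{hubler}). That family of methods is studied further by \citet{pethick26} and \citet{ma}. At $q=4/3$ this factor is $\sqrt n$. By \eqref{eq:schatten}, the true factor at high accuracy is $\log^2n$, and it disappears for every larger $q$.

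\section{Convergence of clipped Muon}
For $G=U\diag(s_i)V^\top$ and $\tau>0$, let $M_\tau(G)=U\diag(\min\{s_i/\tau,1\})V^\top$. Our basic step has a batch size $b$, a threshold $\tau$ and a length $\ell$:
\begin{equation}\label{eq:step}
\begin{aligned}
&G\leftarrow\frac1b\sum_{l=1}^bG(X,\xi_l),\\
&X^+\leftarrow X-\ell\,M_\tau(G).
\end{aligned}
\end{equation}
It is Muon without momentum as $\tau\to0$, and SGD for large $\tau$. Clipping singular values is an existing idea \citep{jiang,musec}. We will run \eqref{eq:step} at many scales.

Here are the assumptions. Write $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the spectral, nuclear, Frobenius and Schatten norms, and $|\cdot|$ for the Euclidean norm. With $f^*=\inf f$, we require
\begin{equation}\label{eq:smooth}
f(0)-f^*\le R,\qquad\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|.
\end{equation}
As in \citet{arjevani}, a call at $X$ draws a fresh $\xi$ and returns $f(X)$ and a matrix $G(X,\xi)$ with
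\begin{equation}\label{eq:noise}
\E\,G(X,\xi)=\nabla f(X),\qquad\E\|G(X,\xi)-\nabla f(X)\|_F^2\le\sigma^2.
\end{equation}
The letters $c,C$ denote positive absolute constants that may change from line to line.

Replacing $f$ by $f(\sqrt{R/L}\,X)/R$ divides all gradients and $\sigma$ by $\sqrt{RL}$. So \emph{all proofs and parameter choices take $R=L=1$}. Then \eqref{eq:smooth} gives, for $\|M\|\le1$,
\begin{equation}\label{eq:descent}
f(X-\ell M)\le f(X)-\ell\langle\nabla f(X),M\rangle+\frac{\ell^2}{2},\qquad\|\nabla f(X)\|_*^2\le2(f(X)-f^*).
\end{equation}

It is convenient to index a spectrum by cumulative mass. Put $S_i=s_1+\dots+s_i$, let $s(y)=s_i$ for $S_{i-1}<y\le S_i$ and $s(y)=0$ for $y>S_n$, and define $\Phi(s)=\int_0^\infty s(y)\,y^2\,dy$.

\begin{lemma}\label{lem:hardy}
We have $\frac13\sum_ii^2s_i^4\le\Phi(s)\le64\sum_ii^2s_i^4$.
\end{lemma}
\begin{proof}
This is a form of Hardy's inequality. Let $\Phi_1=\sum s_i^2S_i^2$ and $\Phi_2=\sum S_i^4/i^2$. Then $\Phi_1/3\le\Phi\le\Phi_1$, and $S_i\ge is_i$ gives the lower bound. Since $S_i^4\le4\sum_{k\le i}s_kS_k^3$, we have $\Phi_2\le8\sum_ks_kS_k^3/k\le8\sqrt{\Phi_1\Phi_2}$. Thus $\Phi_2\le64\Phi_1$, and Cauchy--Schwarz gives $\Phi_1^2\le\Phi_2\sum i^2s_i^4$.
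\end{proof}

The main tool is a descent estimate in which all scales together pay for the noise only once. The splitting in its proof is in the spirit of noncommutative Rosenthal inequalities \citep{junge}.

\begin{lemma}\label{lem:key}
Fix $X$, let $\mu=\nabla f(X)$ have singular values $s_i$, and put $A(\tau)=\sum_{s_i\ge\tau}s_i$. There are numbers $e(b,\tau)\ge0$ such that, in \eqref{eq:step},
\begin{equation}\label{eq:key}
\E\langle\mu,M_\tau(G)\rangle\ge\frac{A(\tau)}4-\frac{e(b,\tau)}{b\tau}.
\end{equation}
Moreover, $\sum_je(b_j,\tau_j)\le C_0\sigma^2$ for every finite sequence with $b_{j+1}\ge b_j$ and $b_{j+1}\tau_{j+1}\le b_j\tau_j/\sqrt2$. Here $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $\Psi(G)=\max_{\|M\|\le1}\{\langle M,G\rangle-\frac\tau2\|M\|_F^2\}$. This function is convex and $1$-Lipschitz in the nuclear norm. Its gradient is $M_\tau$, and $\Psi(G)\le\|G\|_F^2/(2\tau)$. With $Z=G-\mu$, convexity gives
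\[
\langle\mu,M_\tau(G)\rangle\ge\Psi(\mu+Z)-\Psi(Z).
\]
Cap the singular values of $Z$ at $\tau/4$, subtract the mean, and call the result $Z'$. Then $\|Z'\|\le\tau/2$ and $\E\|Z-Z'\|_*\le2\delta$, where $\delta=\E\sum_i(s_i(Z)-\tau/4)_+$. The feasible choice $M=Z'/\tau+M_\tau(\mu)/2$ yields
\[
\Psi(\mu+Z')\ge\frac{\|Z'\|_F^2}{2\tau}+\frac{\langle Z',\mu\rangle}{\tau}+\frac12\langle M_\tau(\mu),\mu\rangle-\frac\tau8\|M_\tau(\mu)\|_F^2.
\]
Since $\langle M_\tau(\mu),\mu\rangle$ is at least $\tau\|M_\tau(\mu)\|_F^2$ and at least $A(\tau)$, taking expectations gives $\E\langle\mu,M_\tau(G)\rangle\ge A(\tau)/4-4\delta$. So we may set $e(b,\tau)=4b\tau\delta$.

It remains to bound $\delta$, which is the expected nuclear distance from $Z$ to the spectral ball of radius $\tau/4$. Let $\zeta$ be the noise of one sample. Let $P$ and $Q$ project onto the eigenspaces of $\Sigma=\E\zeta\zeta^\top$ and $\Sigma'=\E\zeta^\top\zeta$ with eigenvalues at most $b\tau^2$. Below, $\lambda$ runs over the eigenvalues of both matrices, so $\sum\lambda\le2\sigma^2$. Writing $Z-PZQ=(I-P)Z+PZ(I-Q)$ and using concavity of $\tr(\cdot)^{1/2}$, we get
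\[
\E\|Z-PZQ\|_*\le\sum_{\lambda>b\tau^2}\sqrt{\lambda/b}.
\]
Split $\zeta=\zeta_>+\zeta_\le$ according to whether its singular values exceed $b\tau$, and center both parts. The first contributes at most $2\E\|\zeta_>\|_*$ to $PZQ$ in expected nuclear norm. The second contributes $\frac1b\sum_lY_l$, where the $Y_l$ are independent copies of $P(\zeta_\le-\E\zeta_\le)Q$. They satisfy $\E Y_lY_l^\top\preceq P\Sigma P$ and $\E Y_l^\top Y_l\preceq Q\Sigma'Q$. In the fourth moment only equal and paired indices survive, and the crossed pairing obeys $\tr(Y_1Y_2^\top Y_1Y_2^\top)\le\|Y_1Y_2^\top\|_F^2$. Hence
\[
\E\Big\|\sum_lY_l\Big\|_4^4\le16b\,\E\|\zeta_\le\|_4^4+2b^2\sum_{\lambda\le b\tau^2}\lambda^2.
\]
Use $(a-\tau/4)_+\le64a^4/\tau^3$ on this last part. With $h_t(a)=\min\{ta,a^4/t^2\}$, the three bounds combine to
\[
e(b,\tau)\le C\,\E\sum_ih_{b\tau}(s_i(\zeta))+C\sum_\lambda h_{\sqrt b\,\tau}(\sqrt\lambda).
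\]
If $t_{j+1}\le t_j/\sqrt2$, then $\sum_jh_{t_j}(a)\le Ca^2$. Both $b_j\tau_j$ and $\sqrt{b_j}\,\tau_j$ decrease in this way, which proves the last claim.
\end{proof}

We now describe the scheme. For a large absolute constant $C_1$, put
\begin{equation}\label{eq:params}
\rho=\frac{C_1}{T},\qquad b_j=4^j,\qquad\ell_j=2^j\sqrt\rho,\qquad\mathcal T_j=\Big\{\frac{C_0\rho\sigma^2}{2^l\,\ell_j^3}:\ l=0,\dots,j\Big\}.
\end{equation}
\begin{itemize}
\item A \emph{trial of level $i$} at $X$ draws, for each $j=0,\dots,i$, $3^{i-j}$ independent batches of size $b_j$. For each such batch mean $G$ and each $\tau\in\mathcal T_j$ it evaluates $f(X-\ell_iM_\tau(G))$. It \emph{succeeds} if some value is at most $f(X)-\ell_i^2/2$.
\item \emph{Round $k$} at $X$ runs $2^{k-i}$ independent trials of each level $i\le k$. Level $i$ \emph{wins} if the fraction of its trials that succeed is at least $\frac12-\frac1{k-i+4}$.
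\item Start at $X=0$ and run rounds $0,1,2,\dots$ until some level wins. Then move to the best point evaluated in that round and restart from round $0$. After $T$ calls, output the current point $\hat X$.
\end{itemize}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:smooth}, \eqref{eq:noise} and $T\ge RL/\sigma^2$. With probability at least $2/3$, the singular values of $\nabla f(\hat X)$ satisfy
\[
\sum_is_i\le\sqrt{2RL},\qquad\sum_ii^2s_i^4\le C\,\frac{RL\sigma^2}{T}.
\]
On this event $N(\nabla f(\hat X))\le C\max_{s\in\mathcal S}N(s)$ for every $N$.
\end{theorem}
\begin{proof}
Consider the run without a budget. Each move lowers $f$ by at least $\rho/2$, so there is a last point $X_\infty$. We first show that it is reached quickly.

A trial of level $i$ costs at most $8\cdot4^i$ calls, so rounds $0,\dots,k$ cost at most $C4^k$. Condition on arriving at $X$, and imagine the trials of all its rounds drawn in advance. Let $p_i$ be the success probability of a trial of level $i$, and $Q_i$ the probability that round $i$ is reached. With probability $Q_ip_i$, round $i$ is reached and level $i$ wins it. These events are disjoint, so the expected decrease of $f$ at $X$ is at least $\frac\rho2\sum_i4^iQ_ip_i$.

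Suppose that level $i$ wins round $i+d$ but not round $i+d-1$, where $d\ge1$. Then one of its $2^d$ trials in the later round succeeds, and its success fraction rises by at least $1/((d+3)(d+4))$. Given that one specified trial succeeds, the expected rise is at most $2^{-d}$. A union bound and Hoeffding's inequality bound the probability by $Cp_i2^d\exp(-c2^d/d^4)$. This event is independent of reaching round $i$. Therefore
\[
\E\big[(\text{calls spent at }X)\,\mathbf 1\{X\text{ is left}\}\big]\le C\sum_i4^iQ_ip_i\Big(1+\sum_{d\ge1}8^de^{-c2^d/d^4}\Big)\le C\sum_i4^iQ_ip_i.
\]
The total decrease is at most $1$, so the expected number of calls before reaching $X_\infty$ is at most $C/\rho$. For large $C_1$, Markov's inequality gives $\hat X=X_\infty$ with probability at least $2/3$.

Next we bound the spectrum $s$ of $\mu=\nabla f(X_\infty)$. A point with some $p_i>1/2$ is left almost surely, so almost surely all $p_i\le1/2$ at $X_\infty$. Take $\tau\in\mathcal T_j$ and a batch mean $G$ of size $b_j$. By \eqref{eq:descent}, a trial of level $j+d$ succeeds if one of its $3^d$ such batches has $\langle\mu,M_\tau(G)\rangle\ge2^d\ell_j$. Since $1-1/e>1/2$, this inequality has probability at most $3^{-d}$. Hence
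\[
\E\langle\mu,M_\tau(G)\rangle\le\ell_j+\sum_{d\ge0}2^d\ell_j3^{-d}=4\ell_j.
\]
If also $\tau\le s(32\ell_j)$, then $A(\tau)\ge32\ell_j$. As $b_j=\ell_j^2/\rho$, Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:level}
\tau\ell_j^3\le\rho\,e(b_j,\tau)/4\le C_0\rho\sigma^2/4.
\end{equation}
Let $\tau_j$ be the largest element of $\mathcal T_j$ not exceeding $s(32\ell_j)$, or $0$ if there is none, and let $\alpha_j=\tau_j\ell_j^3$. By \eqref{eq:level}, $\tau_j$ is not the largest element of $\mathcal T_j$. So
\[
s(32\ell_j)\,\ell_j^3\le2\alpha_j+2^{-j}C_0\rho\sigma^2.
\]

Only finitely many $\alpha_j$ are nonzero. Call $j$ dominant if $\alpha_j>0$ and $j$ maximizes $2^{-k/2}\alpha_k$ over $k\ge j$. Every nonzero $\alpha_j$ is at most $2^{-(k-j)/2}\alpha_k$ for some dominant $k\ge j$. Along the dominant indices, $b_j\tau_j=\alpha_j/(\rho\ell_j)$ decreases by a factor of at least $\sqrt2$ at each step. By \eqref{eq:level} and Lemma~\ref{lem:key},
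\[
\sum_j\alpha_j\le C\sum_{j\text{ dominant}}\alpha_j\le C\rho\sigma^2.
\]
The function $s(y)$ is nonincreasing, and $s_1\le32\ell_0+s(32\ell_0)$. It follows that
\[
\Phi(s)\le C\ell_0^4+C\sum_js(32\ell_j)\,\ell_j^3\le C(\rho^2+\rho\sigma^2)\le C\sigma^2/T.
\]
Lemma~\ref{lem:hardy} gives the second bound of the theorem. The first follows from \eqref{eq:descent} and $f(X_\infty)\le f(0)$.
\end{proof}

For Schatten norms, the tests can be replaced by a random choice of scale, much as batch sizes are drawn in randomized multilevel Monte Carlo \citep{blanchet}. Let $\epsilon_0=(\sigma^2/T)^{1/4}$ and $J=\lceil\log_{16}n_T\rceil$. For $j=0,\dots,J$, replace \eqref{eq:params} by
\begin{equation}\label{eq:random}
\begin{gathered}
\pi_j=\frac1{J+1}+\frac1{(j+1)^2}+\frac1{(J-j+6)^2},\\
b_j=4^j\lceil\sigma\sqrt T\rceil,\qquad\ell_j=2^j\epsilon_0,\qquad\tau_j=\pi_j8^{-j}\epsilon_0.
\end{gathered}
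\end{equation}
Starting from $0$, take $\lceil\epsilon_0^{-2}\rceil$ steps \eqref{eq:step}. Each uses $(b_j,\tau_j,\ell_j)$ for a fresh index $j$, drawn with probability proportional to $\pi_j4^{-j}$. Output the starting point $\hat X$ of a uniformly random step.

\begin{theorem}\label{thm:schatten}
Assume \eqref{eq:smooth}, \eqref{eq:noise} and $T\ge\max\{RL/\sigma^2,\sigma^2/(RL)\}$. With probability at least $2/3$, scheme \eqref{eq:random} uses at most $CT$ stochastic gradients and, for every $q\in[1,\infty]$, $\|\nabla f(\hat X)\|_q$ is at most $C_q$ times \eqref{eq:schatten}. The constant $C_q$ depends only on $q$.
\end{theorem}
\begin{proof}
We have $\pi_0\ge1$, $\sum\pi_j\le3$ and $\pi_j/4\le\pi_{j+1}\le\sqrt2\,\pi_j$. So $(b_j,\tau_j)$ meets the condition of Lemma~\ref{lem:key}, and the expected number of samples is at most $12T$. Also $b_j\tau_j\ge\pi_j\sigma^2/\ell_j$. Put $V(X)=\sum_j\pi_jA(\tau_j)/\ell_j$. By \eqref{eq:descent} and Lemma~\ref{lem:key}, one step satisfies
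\[
f(X)-\E f(X^+)\ge\frac{\epsilon_0^2}{\sum_j\pi_j4^{-j}}\Big(\frac{V(X)}4-\sum_j\frac{e(b_j,\tau_j)}{\sigma^2}-\frac32\Big)\ge\epsilon_0^2\Big(\frac{V(X)}{12}-C\Big).
\]
Summing gives $\E V(\hat X)\le C$ and $\E f(\hat X)-f^*\le C$. By Markov's inequality and \eqref{eq:descent}, with probability at least $2/3$ we have $V(\hat X)\le C$, $\|\nabla f(\hat X)\|_*\le C$, and at most $CT$ samples are used.

Work on this event. It suffices to treat $q\le2$. The singular values that are at least $\tau_0$ sum to at most $C\epsilon_0$. Those below $\tau_J\le C\epsilon_0n_T^{-3/4}$ sum to at most $\min\{n\tau_J,C\}\le C\epsilon_0n_T^{1/4}$, so their $q$th powers sum to at most $C\epsilon_0^qn_T^{1-3q/4}$. For the rest, $\tau_{j-1}\le32\tau_j$ gives
\[
\sum_{\tau_J\le s_i<\tau_0}s_i^q\le32\sum_j\tau_j^{q-1}A(\tau_j)\le C\epsilon_0^q\max_j\pi_j^{q-2}\,2^{j(4-3q)}.
\]
For $q=4/3$ the maximum is at most $(J+1)^{2/3}$, by the first term of $\pi_j$. For $q>4/3$ it is at most $C_q$, by the second term. For $q<4/3$ it is at most $C_qn_T^{1-3q/4}$, by the third.
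\end{proof}

\section{Convergence limit of a generic scheme}
We now show that every spectrum in $\mathcal S$ is an obstruction for every algorithm. Hiding coordinates by a random frame and a radial squashing is due to \citet{carmon}, and masking them by rare events is due to \citet{arjevani}. \citet{hubler} and \citet{zhanglin} spread such instances over equal singular values. A general spectrum has many scales, and a direct sum of one instance per scale is too weak: the smoothness constants add up, and an algorithm can work on all summands in parallel. We therefore couple the scales.

The instance has a clock $t$ on a circle. At each clock position, column $i$ of the gradient has size about $s_i$ along a hidden direction. Cancelling these components opens a \emph{latch}, and a latch that has been pulled pushes the clock towards fresh hidden directions. The gradient stays large until many latches are pulled.

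Fix a nonzero $s\in\mathcal S$ and put $\epsilon=N(s)/4$, so that $4\epsilon\le S_n\le1$. Define
\[
r_j=16^j\epsilon,\qquad\Lambda_j=32^j\epsilon,\qquad a_j=r_j^2/\Lambda_j=8^j\epsilon.
\]
Let $J$ be least with $r_J\ge S_n$, so $r_J\le16$. For $1\le j\le J$ let $I_j=\{i:s_i>0,\ r_{j-1}<S_i\le r_j\}$ and $\bar s_j=\max_{i\in I_j}s_i$, with $\bar s_j=0$ if $I_j$ is empty. Then
\begin{equation}\label{eq:levels}
\sum_{i\in I_j}s_i\le r_j,\qquad\sum_j\bar s_jr_j^3\le C\,\Phi(s),\qquad\sum_j(\bar s_j/r_j)^{1/8}\le C.
\end{equation}
The second bound holds because $s(y)\ge\bar s_j$ on $(r_{j-1}/16,r_{j-1}]$. The third holds because $\bar s_j\le s_1\le r_j$ when $I_j$ is nonempty.

The circle has length $P\ge1$, a large multiple of $\Lambda_{J+1}$. For each residue $k$ modulo $P/\Lambda_j$ let
\[
w_{jk}(t)=\sum_{l\equiv k}\sech(t/\Lambda_j-l).
\]
These weights satisfy $\sum_kw_{jk}\le5$, $\max_kw_{jk}\ge1/2$, $|w_{jk}'|\le w_{jk}/\Lambda_j$ and $|w_{jk}''|\le w_{jk}/\Lambda_j^2$. There is one variable $x_{ik}$ for each $i\in I_j$ and each such $k$. For an array $(h_{ik})$ write
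\[
\A_j[h]=\sum_{i\in I_j}\sum_k\frac{s_i}{r_j}\,w_{jk}(t)\,h_{ik}.
\]
Let $\psi(v)=v(1+v^4)^{-1/4}$ and $\omega=\psi^4$. Starting from a tiny number $\Theta_{J+1}>0$, define
\begin{equation}\label{eq:g}
\begin{aligned}
&\theta_j=\A_j[\omega(x/r_j)],\qquad\Theta_j=\theta_j+2\Theta_{j+1},\qquad\lambda_j=\Theta_j^{1/8},\qquad v_{ik}=\frac{x_{ik}}{\lambda_jr_j}\quad(i\in I_j),\\
&g_j(t,x)=r_j^2\,\frac{\lambda_j}{1+\Theta_j}\,\A_j[\psi(v)],\qquad g=\sum_{j=1}^Jg_j.
\end{aligned}
\end{equation}
The doubling in $\Theta_j$ makes all scales share one smoothness budget. The factor $\lambda_j$ makes partial knowledge of a scale worth less than its proportional share.

\begin{lemma}\label{lem:g}
The following hold for all $P$ and $\Theta_{J+1}$, with $\partial_{ik}=\partial/\partial x_{ik}$.
\begin{itemize}
\item[(a)] Along any line with $|\dot t|\le1$ and $\max|\dot x_{ik}|\le1$, the quantities $|g|$, $|\dot g|$, $|\ddot g|$, $\epsilon|\dot\Theta_1|$ and $\epsilon^2|\ddot\Theta_1|$ are at most $C$.
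\item[(b)] For $i\in I_j$, we have $\epsilon^2|\partial_{ik}\Theta_1|\le Cs_iw_{jk}$ and
\[
\Big|\partial_{ik}g-s_iw_{jk}\frac{\psi'(v_{ik})}{1+\Theta_j}\Big|\le Cs_iw_{jk}\,\lambda_j^{-3}\,\omega(x_{ik}/r_j)^{3/4}.
\]
\item[(c)] $|\partial_tg|\le C\sum_ja_j\min\{1,\lambda_j\}\,\A_j[\mathbf 1_{x\ne0}]$.
\end{itemize}
\end{lemma}
\begin{proof}
Direct differentiation gives $\psi'=(1-\omega)^{5/4}$, $\psi-v\psi'=\psi^5$, and
\[
|\psi''|+|\omega'|\le C\omega^{3/4},\qquad v^2|\psi''|\le5\omega,\qquad|\omega''|\le C\omega^{1/2}.
\]
Fix $j$ and write $\lambda=\lambda_j$. For $\lambda\le1$ we have $\omega(y/\lambda)\le\lambda^{-4}\omega(y)$, and $\theta_j\le\lambda^8$. So in all cases
\begin{equation}\label{eq:sat}
\A_j[\omega(v)]\le5\min\{1,\lambda^4\}.
\end{equation}

(a) Let $\D$ be $r_j$ times the derivative along the line. For $l\ge j$, H\"older's inequality gives $|\D\theta_l|\le C16^{j-l}\theta_l^{3/4}$ and $|\D^2\theta_l|\le C16^{j-l}\theta_l^{1/2}$. Since $\theta_l\le\min\{5,\lambda^8\}$, summing with weights $2^{l-j}$ yields
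\[
|\D\Theta_j|\le C\min\{1,\lambda^6\},\quad|\D^2\Theta_j|\le C\min\{1,\lambda^4\},\quad|\D\lambda|\le C\lambda^{-1},\quad|\D^2\lambda|\le C\lambda^{-3}.
\]
This covers $\Theta_1$. Next,
\[
\D(\lambda\psi(v))=\psi'(v)\dot x+\psi(v)^5\,\D\lambda,\qquad\D^2(\lambda\psi(v))=\frac{\psi''(v)}\lambda(\dot x-v\,\D\lambda)^2+\psi(v)^5\,\D^2\lambda.
\]
By \eqref{eq:sat}, applying $\A_j$ to the absolute values of these two arrays gives at most $C$ and $C\min\{\lambda,1/\lambda\}$, respectively. Each derivative that falls on a weight gains a factor $r_j/\Lambda_j=2^{-j}$. Hence $Y=\A_j[\lambda\psi(v)]$ satisfies
\[
|Y|\le5\lambda,\qquad|\D Y|\le C(1+\lambda),\qquad|\D^2Y|\le C\min\{\lambda,1/\lambda\}+C2^{-j}(1+\lambda).
\]
The first two $\D$-derivatives of $(1+\Theta_j)^{-1}$ are at most $C\min\{1,\lambda^4\}(1+\lambda^8)^{-2}$ in absolute value. The product rule now gives
\[
|g_j|\le Cr_j^2,\qquad|\dot g_j|\le Cr_j,\qquad|\ddot g_j|\le C\min\{\lambda_j,1/\lambda_j\}+C2^{-j}.
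\]
These bounds are summable over $j$, because $\lambda_j\ge2^{1/8}\lambda_{j+1}$.

(b) The displayed main term is the derivative with all $\Theta_l$ held fixed. For $l\le j$ we have $\partial_{ik}\Theta_l=2^{j-l}s_iw_{jk}\,\omega'(x_{ik}/r_j)/r_j^2$, and \eqref{eq:sat} gives $|\partial g_l/\partial\Theta_l|\le Cr_l^2\lambda_l^{-3}\le Cr_l^2\lambda_j^{-3}$. Sum over $l\le j$.

(c) We have $|\partial_t\Theta_j|\le\Theta_j/\Lambda_j$. So each of the three terms of $\partial_tg_j$ is at most $a_j\lambda_j(1+\Theta_j)^{-1}\A_j[|\psi(v)|]$ in absolute value.
\end{proof}

Next we add one latch $z_{jk}$ for each pair $(j,k)$. We need four auxiliary functions.
\begin{itemize}
\item $\gamma:\RR\to[0,1]$ is smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.
\item $\chi:\RR\to[0,1]$ is smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. We put $\chi_{jk}(t)=\sum_{l\equiv k}\chi(t/\Lambda_j-l)$.
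\item $\Xi_{jk}$ is the $P$-periodic function with minimum $1$ and $\Xi_{jk}'=\chi_{jk}/\Lambda_j-P^{-1}\int\chi$. Thus $1\le\Xi_{jk}\le5$.
\item $\phi(0)=0$ and $\phi'(y)=2(\min\{y,2-y\})_+$. Thus $0\le\phi(y)\le\min\{2,y_+^2\}$.
\end{itemize}
Absolute constants $\eta<1$ and $K,K_0,D>1$ will be fixed in this order. Set
\begin{equation}\label{eq:H}
\begin{aligned}
&u=\frac{g(t+\epsilon,x)-g(t,x)}{\epsilon},\qquad U=u^2+\frac{\epsilon^2\Theta_1}{\eta},\\
&H(t,z,x)=g+\eta^2\epsilon^2\sum_{j,k}\gamma\Big(\frac U{a_j^2}\Big)\chi_{jk}(t)\arctan\frac{z_{jk}}\epsilon+K\sum_{j,k}r_j^2\,\phi\Big(\frac{z_{jk}-\epsilon}{r_j}\Big)\Xi_{jk}(t).
\end{aligned}
\end{equation}
We call the two sums the \emph{gate term} and the \emph{latch term}.

Finally we embed $H$ into matrices with $m=(n+1)d+1$ rows, for a large $d$. From pairwise disjoint sets of rows of $X$, read the entry $t$ and a block $y_0\in\RR^d$ in column $1$, and a block $y_i\in\RR^d$ in column $i$ for each $i\in\bigcup_jI_j$. Let the $E_i$ be independent, uniformly random matrices with $d$ rows and orthonormal columns. With $\Pi(y)=y/\sqrt{1+|y|^2/D^2}$ and the convention $s_0=1$, put
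\begin{equation}\label{eq:f}
\begin{aligned}
&z=E_0^\top\Pi(y_0),\qquad(x_{ik})_k=E_i^\top\Pi(y_i),\\
&f(X)=-H(t,z,x)+K_0\sum_is_i\sqrt{D^2+|y_i|^2},
\end{aligned}
\end{equation}
where the sum runs over all blocks. The oracle computes $\nabla f$ by the chain rule, except that for $i\in I_j$ it multiplies $\partial_{ik}H$ by $\beta_{ik}/p_{jk}$. Here the $\beta_{ik}$ are independent Bernoulli variables with mean
\[
p_{jk}=\min\{1,\ w_{jk}(t)/(Tr_j^2)\}.
\]

\begin{lemma}\label{lem:valid}
For every choice of the $E_i$, the function \eqref{eq:f} satisfies \eqref{eq:smooth} with gap and smoothness constant at most $C$. The oracle is unbiased. Its variance is at most $CT\Phi(s)$ in the Frobenius norm and at most $C+CT\Phi(s)$ in the nuclear norm.
\end{lemma}
\begin{proof}
Work in $|z|\le D$, along a line with $|\dot t|,|\dot z|,\max|\dot x_{ik}|\le1$. Lemma~\ref{lem:g}(a) gives $|\dot u|\le C$ and $|\ddot u|\le C/\epsilon$. At any point, at most one factor $\gamma(U/a_j^2)$ has a nonzero derivative, and then $|u|\le2a_j$. Its first two derivatives are therefore at most $C/\epsilon$ and $C/\epsilon^2$. For each $j$, at most four of the $\chi_{jk}(t)$ are nonzero, and $\sum_j\epsilon/\Lambda_j\le1$. The terms with two $z$-derivatives sum to at most $C|\dot z|^2$. As $\epsilon\sqrt J\le1$, the gate term and its first two derivatives are at most $C$. The same estimates give
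\begin{equation}\label{eq:gatet}
|\partial_t(\text{gate term})|\le C\epsilon,
\end{equation}
with $C$ independent of $K$.

The latch term is at most $5KD^2$, and its first derivative is at most $CK(D+\sum_ja_j+D^2/P)$. Its $zz$, $zt$ and $tt$ second derivatives are at most $10K$, $CK(\sum_j2^{-j}+D/P)$ and $CK\sum_j4^{-j}$, almost everywhere.

The first two derivatives of $\Pi$ are bounded, $\sum_{i\ge0}s_i\le2$, and $\max\{|t|,|y_i|\}\le\|X\|$. So $f$ has a locally Lipschitz gradient, with $|\nabla^2f(X)[M,M]|\le C\|M\|^2$ almost everywhere. Polarization gives the smoothness bound. The gap is at most $2\sup|H|\le C$.

For the variance, differentiating the gate term gives, for $i\in I_j$,
\begin{equation}\label{eq:gatex}
|\partial_{ik}H-\partial_{ik}g(t,x)|\le C\eta\big(|\partial_{ik}g(t,x)|+|\partial_{ik}g(t+\epsilon,x)|+s_iw_{jk}(t)\big),
\end{equation}
with $C$ independent of $\eta$. Shifting $t$ by $\epsilon$ changes every weight and every $\Theta_j$ by a factor of at most $2$. So Lemma~\ref{lem:g}(b) yields
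\[
\sum_{i\in I_j}\sum_k\frac{(\partial_{ik}H)^2}{s_iw_{jk}}\le Cr_j(1+\theta_j\lambda_j^{-6})\le Cr_j.
\]
By independence and \eqref{eq:levels}, the Frobenius variance is at most
\[
\sum(\partial_{ik}H)^2(p_{jk}^{-1}-1)\le CT\sum_j\bar s_jr_j^3\le CT\Phi(s).
\]
The nuclear norm of the noise is at most $\sum|\partial_{ik}H|(1+\beta_{ik}/p_{jk})$. This variable has mean at most $C$, and its variance is the sum just bounded.
\end{proof}

\begin{lemma}\label{lem:count}
There is a constant $C_2$, depending only on $\eta$, with the following property. If $\Theta_{J+1}$ is small enough and $d$ is large enough, the output of any algorithm making $T$ calls satisfies, with probability at least $1/2$,
\begin{equation}\label{eq:few}
\sum_{(j,k):\,z_{jk}>\epsilon}r_j^2\le C_2.
\end{equation}
\end{lemma}
\begin{proof}
Say that a call \emph{reveals} the frame column of $x_{ik}$ if $\beta_{ik}=1$, and that of $z_{jk}$ if $\partial H/\partial z_{jk}\ne0$ at the query. After each call, give the algorithm the coordinates $x,z$ of its query, the bits $\beta_{ik}$ and the revealed columns. These determine the oracle's reply. Count the output as query $T+1$.

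\emph{Step 1: unrevealed coordinates are tiny.} Let $n_0$ be $T+1$ plus the total number of frame columns. In a fixed block, let $V_l$ be the span of the first $l-1$ queries and of the columns they revealed. Let $o_l$ be the normalized component of query $l$ orthogonal to $V_l$, or $0$ if that component vanishes. Orthogonal maps fixing $V_l$ pointwise do not change the first $l-1$ replies, so the conditional law of the frame is invariant under them. Hence $\E\langle e,o_l\rangle^2\le1/(d-n_0)$ for every frame column $e$.

With probability at least $3/4$, all these inner products, in all blocks, are at most $\delta=2n_0/\sqrt{d-n_0}$ in absolute value. Call this event $\mathcal G$. On $\mathcal G$ and for large $d$, the nonzero vectors among $o_1,\dots,o_l$ and the columns revealed before call $l$ have Gram matrix at least $I/4$. Their span contains the image of query $l$ under $\Pi$, which has length at most $D$. An unrevealed column is orthogonal to the revealed ones. So its coordinate at query $l$ is at most $2D\sqrt{n_0}\,\delta$, which we make as small a multiple of $\epsilon$ as needed.

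\emph{Step 2: revealing a latch requires knowledge.} Let $\mathcal K$ be the set of pairs $(i,k)$ for which the column of $x_{ik}$ is revealed during the run. Put
\[
\kappa_{jk}=\sum_{i\in I_j:\,(i,k)\in\mathcal K}\frac{s_i}{r_j}\le1,\qquad\kappa_j(t)=\sum_kw_{jk}(t)\kappa_{jk},\qquad W(t)=\sum_ja_j\kappa_j(t)^{9/8}.
\]
Let $\bar\kappa_j=\sum_{l\ge j}2^{l-j}\kappa_l$. Jensen's inequality gives $\bar\kappa_j^{9/8}\le C\sum_{l\ge j}4^{l-j}\kappa_l^{9/8}$, so $\sum_ja_j\bar\kappa_j^{9/8}\le CW$.

If $x$ is supported on $\mathcal K$, then $\Theta_j\le\bar\kappa_j+2^J\Theta_{J+1}$. For small $\Theta_{J+1}$, Lemma~\ref{lem:g}(c) then gives $|\partial_tg|\le CW+\epsilon$. By Step 1 and Lemma~\ref{lem:g}(a), every query on $\mathcal G$ therefore has
\[
|u|\le CW(t)+2\epsilon,\qquad\Theta_1\le C(W(t)/\epsilon)^{8/9}+\eta.
\]

On $\mathcal G$, the call that first reveals $z_{jk}$ has $|z_{jk}|<\epsilon$, so the nonzero derivative comes from the gate term. Then $U>a_j^2$, and $t$ is within $2\Lambda_j$ of $k\Lambda_j$ on the circle. Since $a_j\ge8\epsilon$, the last display forces $W(t)\ge ca_j$. For a suitable constant $l_0$, the terms of $W$ with index below $j-l_0$ sum to at most $ca_j/2$. The other terms change by a bounded factor over distances up to $3\Lambda_j$. So $W\ge c'a_j$ on all of $[k\Lambda_j,(k+1)\Lambda_j)$, for a constant $c'>0$. Using $r_j^2=a_j\Lambda_j$ and then Jensen's inequality, we obtain on $\mathcal G$
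\begin{equation}\label{eq:pay}
\sum_{z_{jk}\text{ revealed}}r_j^2\le\sum_ja_j\int_0^P\mathbf 1\{W\ge c'a_j\}\,dt\le C\int_0^PW\,dt\le C\sum_{j,k}r_j^2\kappa_{jk}^{9/8}.
\end{equation}

\emph{Step 3: the scales cannot be learned in parallel.} Let $t_1,\dots,t_T$ be the clock values of the queries, and put $\vartheta_{jk}=\sum_lw_{jk}(t_l)/(Tr_j^2)$. Then $\sum_kr_j^2\vartheta_{jk}\le5$ for each $j$. The amount that one call adds to $\kappa_{jk}$ has conditional mean at most $p_{jk}$ and conditional variance at most $(\bar s_j/r_j)p_{jk}$. Hence $\kappa_{jk}\le\min\{1,\vartheta_{jk}\}+|Z_{jk}|$, where the martingale part $Z_{jk}$ satisfies
\[
\E|Z_{jk}|\le2\,\E\vartheta_{jk},\qquad\E Z_{jk}^2\le(\bar s_j/r_j)\,\E\vartheta_{jk}.
\]
H\"older's inequality gives $\E|Z_{jk}|^{9/8}\le2(\bar s_j/r_j)^{1/8}\E\vartheta_{jk}$. By \eqref{eq:levels}, $\sum_{j,k}r_j^2\,\E|Z_{jk}|^{9/8}\le C$.

For $j\le J+1$, let $\nu_{jk}$ be the number of $t_l$ in $[k\Lambda_j,(k+1)\Lambda_j)$ modulo $P$, divided by $Tr_j^2$. Then $\vartheta_{jk}\le C\sum_{h\in\mathbb Z}e^{-|h|}\nu_{j,k+h}$. Split this sum as $\Sigma_1+\Sigma_2$, according to whether $\nu_{j,k+h}\le1$ or not. We have $\min\{1,\vartheta_{jk}\}^{9/8}\le C(\Sigma_1^{9/8}+\Sigma_2^{7/8})$. Jensen's inequality for the first part and subadditivity for the second give
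\[
\sum_k\min\{1,\vartheta_{jk}\}^{9/8}\le C\sum_k\min\{\nu_{jk}^{9/8},\nu_{jk}^{7/8}\}.
\]

The function $\varphi(\nu)=\nu/(1+\nu^{1/8})$ is concave, being half the harmonic mean of $\nu$ and $\nu^{7/8}$. Put $Q_j=r_j^2\sum_k\varphi(\nu_{jk})$, so $0\le Q_j\le1$. Each $\nu_{j+1,k}$ is the average of $\nu_{jk'}/8$ over its $32$ subintervals. Concavity therefore gives
\[
Q_{j+1}-Q_j\ge r_j^2\sum_k\big(8\varphi(\nu_{jk}/8)-\varphi(\nu_{jk})\big)\ge c\,r_j^2\sum_k\min\{\nu_{jk}^{9/8},\nu_{jk}^{7/8}\}.
\]
This telescopes, so $\sum_{j,k}r_j^2\min\{1,\vartheta_{jk}\}^{9/8}\le C$.

Thus the right side of \eqref{eq:pay} has bounded expectation, and it is at most a constant $C_2$ with probability at least $3/4$. On $\mathcal G$, every latch with $z_{jk}>\epsilon$ at the output has been revealed.
\end{proof}

\begin{lemma}\label{lem:large}
For suitable $\eta,K,K_0,D$ and $P\ge4KD^2/\epsilon$, every $X$ satisfying \eqref{eq:few} has $N(\nabla f(X))\ge c\epsilon$.
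\end{lemma}
\begin{proof}
The columns of $\nabla f$ have disjoint supports, so its singular values are the column lengths.

We first record the effect of $\Pi$. In block $i$, let $h$ be the gradient of $H$ with respect to $\Pi(y_i)$, and put $\varrho=(1+|y_i|^2/D^2)^{-1/2}$. The Jacobian of $\Pi$ is $\varrho(I-\Pi\Pi^\top/D^2)$, so
\begin{equation}\label{eq:block}
-\nabla_{y_i}f=\varrho h-\frac{\mu}{D}\,\Pi(y_i),\qquad\mu=K_0s_i+\frac\varrho D\langle\Pi(y_i),h\rangle.
\end{equation}
Suppose $|h|\le K_0s_i/2$. Then $K_0s_i/2\le\mu\le3K_0s_i/2$. If moreover $\varrho\le1/2$, then
\[
|\nabla_{y_i}f|\ge K_0s_i\sqrt{1-\varrho^2}-\varrho|h|\ge K_0s_i/2.
\]
This exceeds every bound needed below, so in such a block we may assume $\varrho>1/2$. We take $K_0=12+20K\sqrt{C_2}$ and $D=400K_0/\eta^2$.

\emph{Case 1: $U<2a_1^2$.} Then $\Theta_j\le\Theta_1\le128\eta$ for all $j$. For $i\in I_j$ let $q_i=\lambda_j^{-4}\sum_kw_{jk}\,\omega(x_{ik}/r_j)$, and call $i$ bad if $q_i>\eta^{1/4}$. Since $\sum_{i\in I_j}s_iq_i\le r_j\sqrt{128\eta}$, the bad $s_i$ in $I_j$ sum to at most $12\eta^{1/4}r_j$.

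Suppose $i\in I_j$ is not bad. By Lemma~\ref{lem:g}(b), applied at $t$ and $t+\epsilon$, together with \eqref{eq:gatex} and H\"older's inequality,
\[
\sum_k\Big|\partial_{ik}H-s_iw_{jk}\frac{\psi'(v_{ik})}{1+\Theta_j}\Big|\le C\eta^{3/16}s_i.
\]
Choose $k$ with $w_{jk}\ge1/2$, so that $\omega(v_{ik})\le2q_i$. For small $\eta$ we get $|h|\le6s_i$, $\partial_{ik}H\ge s_i/4$ and $|x_{ik}|\le r_j\le16$. The component of \eqref{eq:block} along the frame column of $x_{ik}$ is then at least $s_i/8-24K_0s_i/D\ge s_i/16$.

For $i\in I_j$ we have $r_j<16S_i$. So for small $\eta$, the bad entries among $s_1,\dots,s_i$ sum to at most $S_i/2$. Ky Fan's dominance theorem \citep[Theorem IV.2.2]{bhatia} states that $N$ is monotone under domination of all partial sums of decreasing rearrangements. Hence deleting the bad entries from $s$ leaves norm at least $N(s)/2=2\epsilon$. Deleting the entries outside $\bigcup_jI_j$ costs at most $\epsilon$ more. Thus $N(\nabla f)\ge\epsilon/16$.

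\emph{Case 2: $U\ge2a_1^2$.} Take the largest $j\le J$ with $U\ge2a_j^2$, and $k$ with $\chi_{jk}(t)=1$. Then $|u|\le Ca_j$, by maximality if $j<J$ and by Lemma~\ref{lem:g}(c) if $j=J$. Lemma~\ref{lem:g}(a) gives $|\partial_tg-u|\le C\epsilon$. It suffices to show that the first column of $\nabla f$ has length at least $c\epsilon$.

If $z_{jk}\ge\epsilon+r_j$, the latch pushes the clock. Indeed, its $\phi$-factor is at least $1$, so \eqref{eq:gatet} gives
\[
\partial_tH\ge Ka_j-4KD^2/P-Ca_j\ge\epsilon,
\]
provided $K$ is large. This choice is possible because $C$ does not depend on $K$.

If $z_{jk}<\epsilon+r_j$, the latch itself is being pushed:
\[
\frac{\partial H}{\partial z_{jk}}\ge\frac{\eta^2\epsilon}{1+z_{jk}^2/\epsilon^2}+2(z_{jk}-\epsilon)_+.
\]
By \eqref{eq:few}, block $0$ has $|h|\le2+10K\sqrt{C_2}\le K_0/2$. The component of \eqref{eq:block} along the frame column of $z_{jk}$ is at least $\frac12\,\partial H/\partial z_{jk}-\mu z_{jk}/D$. This is at least $K_0\epsilon/D$ if $z_{jk}\le-2\epsilon$, at least $\eta^2\epsilon/20$ if $|z_{jk}|\le2\epsilon$, and at least $z_{jk}/4$ if $z_{jk}\ge2\epsilon$.
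\end{proof}

\begin{theorem}\label{thm:lower}
Let $n,T\ge1$ and $R,L,\sigma>0$. For every norm $N$ as in \eqref{eq:main} and every $s\in\mathcal S$, there is $m\ge n$ with the following property. For every randomized algorithm making $T$ calls, some instance on $\RR^{m\times n}$ satisfying \eqref{eq:smooth} and \eqref{eq:noise} has
\[
\PP\big(N(\nabla f(\hat X))\ge c\,N(s)\big)\ge\frac12.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:hardy}, $T\Phi(s)\le64\sigma^2$. By Lemma~\ref{lem:valid}, dividing $f$ and its oracle by an absolute constant gives an admissible instance. Lemmas~\ref{lem:count} and~\ref{lem:large} give the claim on average over the frames, and hence for some fixed frames.
\end{proof}

This proves \eqref{eq:main}. The lower bounds in \eqref{eq:schatten} follow from three elements of $\mathcal S$, supported on $i\le n_T$. With $\epsilon_0=(RL\sigma^2/T)^{1/4}$, they are
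\[
s=(\epsilon_0,0,\dots,0),\qquad s_i=\frac{\epsilon_0\,i^{-3/4}}{4(1+\log n_T)^{1/4}},\qquad s_i=\epsilon_0\,n_T^{-3/4},
\]
for $q>4/3$, $q=4/3$ and $q<4/3$, respectively.

\begin{remark}
\citet[Section 3]{lihong} bound the variance in the nuclear norm. That assumption implies \eqref{eq:noise}, so Theorems~\ref{thm:upper} and~\ref{thm:schatten} apply under it. By Lemma~\ref{lem:valid}, so does Theorem~\ref{thm:lower} when $\sigma^2\ge RL$.
\end{remark}

\begin{remark}
Fix $R,L,\sigma$, and let $N$ be defined on all finitely supported sequences. Then \eqref{eq:main} decides when the width can be removed.

First, $\sup_n\mathcal E_N=\mathcal O(T^{-1/4})$ if and only if $N(s)$ is at most a constant times the Lorentz functional $(\sum_ii^2s_i^4)^{1/4}$. Indeed, for fixed $n$ the first constraint in \eqref{eq:S} is inactive once $T$ is large.

Second, $\sup_n\mathcal E_N\to0$ if and only if $N$ is not equivalent to the nuclear norm. To see this, let $\mathbf u_k$ have $k$ entries equal to $1/k$.\begin{itemize}
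\item For large $T$, uniformly in $n$, the partial sums of every $s\in\mathcal S$ are dominated by those of $\sqrt{RL}\,\mathbf u_k$. So the rate tends to zero if $\inf_kN(\mathbf u_k)=0$.
\item Otherwise, averaging over permutations gives $N(s)\ge\inf_kN(\mathbf u_k)\sum_is_i$. Then $N$ is equivalent to the nuclear norm, and \eqref{eq:schatten} with $q=1$ gives a constant floor.
\end{itemize}
So under \eqref{eq:smooth} and \eqref{eq:noise}, a width-independent floor of the kind remarked on by Li and Hong is forced only by the nuclear norm and its equivalents.
\end{remark}

\begin{remark}
The results have two limits. Theorem~\ref{thm:upper} uses exact function values. Without them we prove the optimal rates only for Schatten norms, and we do not know whether \eqref{eq:main} holds for every $N$. Theorem~\ref{thm:lower} uses tall matrices and a general unbiased oracle, which need not be the gradient of a sampled loss.
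\end{remark}

\end{document}
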